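# Abelian Group Codes in the One-shot Regime: Worst-Case Gaps to the Hypothesis Testing Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately hypothesis testing describes the one-shot performance of Abelian group codes under the average error criterion. Pang, Pradhan and Mahdavifar proposed a one-shot group capacity built from hypothesis testing constraints indexed by subgroups. We show that it can exceed the operational capacity by an unbounded factor. There are two additive-noise channels on $\mathbb Z_{3^r}^2$ for which the proposed capacity, computed in the standard coordinates, has the same value, at least $r\log 3$. One has a zero-error group code of rate $r\log 3$. On the other, a group code with error probability $\epsilon<1$ carries at most $288/(1-\epsilon)$ bits.

We then find the corrections needed in the worst case over classical and classical-quantum channels on which the constraints hold at zero error. For every input group and every target error below $1/10$, we determine the rate that must be given up, to within a constant factor in the target error. If no rate may be given up and the target error is fixed in $(0,1/2)$, the slack needed in the constraints for input groups of order at most $2^R$ is $(1+o(1))R/\log R$ bits.

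## I. Introduction

We study channel coding with a single use of a classical or classical-quantum (CQ) channel. For unstructured codes, hypothesis testing gives a nearly complete answer [2], [3]. The achievability and converse bounds of Wang and Renner [3] differ only by a change of the error parameter and an additive term that does not depend on the channel or its alphabets. For classical channels, a linear programming converse also gives the optimal success probability within a factor $1-1/e$ [4].

Group codes go back to Slepian [5] and Ahlswede [6]. Their asymptotic rates over finite Abelian groups were studied by Como and Fagnani [7] and by Sahebi and Pradhan [8]. Every subgroup of a group code is a subcode that must itself be decodable, so the rate obeys a family of constraints.

Pang, Pradhan and Mahdavifar [1] formulated the one-shot problem, in which the encoder is a shifted homomorphism from an input group $J$ to the channel alphabet $G$. Their converse has one hypothesis testing constraint for each member of a family of subgroups of $J$. Their achievability bound has one error term for each member. They describe the resulting characterization as tight, and propose to define the one-shot $\epsilon$-group capacity by the most restrictive constraint. This leaves a question with no counterpart for unstructured codes: does a good group code exist whenever all the constraints hold with a few bits to spare?

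The answer is negative, and our contributions measure by how much.

- **Almost the whole rate can be lost** (Theorem 3). We construct two additive-noise channels that the achievability bounds of [1], computed in the standard coordinates, cannot distinguish. On both, the constraints hold at zero error with an arbitrarily large fixed margin. The group capacity of one grows linearly in $\log|G|$. That of the other stays bounded at every fixed error probability below one.
- **The worst-case rate loss for every input group** (Theorems 1 and 4). If the constraints hold at zero error and the target error $\epsilon$ is below $1/10$, the loss lies between $\Gamma(J,20\epsilon)$ and $\Gamma(J,\epsilon/2)$ for an explicit function $\Gamma$. For groups of exponent $2^r$ it can be as large as $r\log(r/\epsilon)-O(r)$ bits.
- **The margin that prevents any loss** (Theorems 5 and 6). For cyclic groups of suitable squarefree order, the sum over subgroups in [1, Thm. 1] cannot be reduced by more than a constant factor. For a fixed target error in $(0,1/2)$, the worst-case margin for $R$-bit input groups is $(1+o(1))R/\log R$.

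These results are consistent with the one-shot inequalities proved in [1]. The gaps grow with the exponent of the group, so they do not affect first-order rates over a fixed base group.

The main technical element is geometric. When the noise is uniform on a set $S$, the success probability of a subgroup is the relative size of the projection of $S$ along that subgroup. Planar sets with small projections are dual to Kakeya sets, which have been studied over local and finite rings in [9]–[11]. Projections of order $1/k$ after $k$ scales are known for random Cantor sets [12], [13] and random non-archimedean Kakeya sets [10], and we borrow that mechanism. Our branching estimate is a variant of those of Agresti [14] and Lyons [15]. Conics and products over primes are also standard in Kakeya constructions [11], [16].

Here the noise must in addition defeat all subgroups at once, meet the constraints with a margin, and have a twin with a zero-error code. Theorem 4 runs the branching process along a different chain, formed by elements of prime order.

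Sections II and III give the definitions. Section IV treats achievability and the converse, and Section V gives the lower bounds. Section VI considers large input groups, and Section VII contains examples.

## II. Preliminaries

### A. Channel Model and Group Codes

All groups are finite and Abelian, and logarithms are to base 2. A CQ channel is a family $\{\rho_x\}_{x\in G}$ of density operators on a finite-dimensional space. A classical channel is the diagonal case.

A *group code* is a coset $\mathbb C+v$ of a subgroup $\mathbb C\le G$, together with a decoding POVM. Its rate is $\log|\mathbb C|$, and its error probability is averaged over equiprobable codewords. The largest rate of a group code with error probability at most $\epsilon$ is denoted by $R^*(\epsilon)$.

### B. Abelian Groups

Write $J[a]=\{u\in J:au=0\}$. For each prime $p$ dividing $|J|$, decompose the Sylow subgroup as

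$$J_p=\bigoplus_{i=1}^{q}\mathbb Z_{p^{r_i}}^{k_i},\qquad 0=r_0<r_1<\dots<r_q,\quad k_i\ge1,$$

and put $\ell_i=r_i-r_{i-1}$ and $n_i=k_i+\dots+k_q$. We add a subscript $p$ when needed. If $m$ is the exponent of $J$, then

$$\log|J|=\sum_{p,i}\ell_{p,i}n_{p,i}\log p,\qquad \log m=\sum_{p,i}\ell_{p,i}\log p .$$

A subgroup is *fully invariant* if every endomorphism maps it into itself. It is classical [17] that these are the subgroups whose Sylow parts have the form

$$F_p=\bigoplus_i\mathbb Z_{p^{r_i}}^{k_i}[p^{h_i}],\qquad h_0=0,\quad 0\le h_i-h_{i-1}\le\ell_i. \tag{1}$$

Let $\mathcal F(J)$ be the set of nonzero fully invariant subgroups. Its size is $N(J)=\prod_{p,i}(\ell_{p,i}+1)-1$.

### C. Hypothesis Testing Quantities

The hypothesis testing relative entropy is

$$D_{\rm H}^\epsilon(\rho\|\sigma)=-\log\min\{\operatorname{tr}T\sigma:\ 0\le T\le I,\ \operatorname{tr}T\rho\ge1-\epsilon\}.$$

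For classical channels, [1] restricts $T$ to indicators of decision regions. Our results hold under either convention.

Let $H\le K\le G$ and $b\in G$, and let $X$ be uniform on $K+b$. Define

$$\rho=\mathbb E\,|X\rangle\langle X|\otimes\rho_X,\qquad \sigma_H=\mathbb E\,|X\rangle\langle X|\otimes\frac1{|H|}\sum_{h\in H}\rho_{X+h}. \tag{2}$$

In [1], a vector $\hat\theta$ selects the subgroup $J_{\hat\theta}$ obtained by multiplying each summand $\mathbb Z_{p^s}$ of $J$ by $p^{\hat\theta_{p,s}}$. A vector $\eta$ selects a set of homomorphisms $J\to G$. The images of $J$ and $J_{\hat\theta}$ under these homomorphisms generate subgroups $H_\eta$ and $H_{\eta+\hat\theta}$. We need two further facts about this notation:

- The vector $\eta=0$ selects all of $\operatorname{Hom}(J,G)$.
- Every $H_{\eta+\hat\theta}$ is *aligned*, that is, a direct sum of subgroups of the cyclic factors in a fixed decomposition of $G$.

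With $K=H_\eta$ in (2) and $\sum\epsilon_{\hat\theta}\le\epsilon$, the one-shot group capacity proposed in [1] is

$$R_{\rm H}(J)=\max_{\eta,b}\ \min_{\hat\theta:\,J_{\hat\theta}\ne0}\ \frac{\log|J|}{\log|J_{\hat\theta}|}\,D_{\rm H}^{\epsilon_{\hat\theta}}\big(\rho\,\|\,\sigma_{H_{\eta+\hat\theta}}\big). \tag{3}$$

The classical error bound that motivates it [1, Thm. 1] is

$$\epsilon+\sum_{\hat\theta}|J_{\hat\theta}|\,2^{-D_{\rm H}^{\epsilon_{\hat\theta}}(\rho\|\sigma_{H_{\eta+\hat\theta}})}. \tag{4}$$

## III. Abelian Group Code Ensembles

In this section we restate the constraints without coordinates. An *ensemble* is a subgroup $\Phi\le\operatorname{Hom}(J,G)$ that is closed under composition with endomorphisms of $J$. For $F\le J$, let $\Phi F=\sum_{\phi\in\Phi}\phi(F)$.

**Definition 1.** Let $J\neq0$ and $\Delta\ge0$. The group $J$ is *$(\epsilon,\Delta)$-admissible* for a channel if there are an ensemble $\Phi$, a shift $b$ and a test $0\le T\le I$ such that, with $K=\Phi J$ in (2),

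$$\operatorname{tr}T\rho\ge1-\epsilon,\qquad \operatorname{tr}T\sigma_{\Phi F}\le\frac{2^{-\Delta}}{|F|}\quad\text{for all }F\in\mathcal F(J).$$

It *passes with margin $\Delta$* if this holds with $\epsilon=0$ and $\Phi=\operatorname{Hom}(J,G)$.

Our achievability results assume only admissibility. Our examples satisfy the stronger condition.

**Lemma 1.** For a classical channel:

(a) If $R_{\rm H}(J)\ge\log|J|$, then $J$ is $(\epsilon,0)$-admissible.

(b) If $J$ passes with margin $\Delta$, then, for $\eta=0$ and the same shift, every divergence in (3) is at least $\log|J_{\hat\theta}|+\Delta$, whatever the $\epsilon_{\hat\theta}$. In particular $R_{\rm H}(J)\ge\log|J|+\Delta$.

**Proof:** (a) Let $\Phi$ be the smallest ensemble containing the homomorphisms selected by the optimal $\eta$. By (1), each $F\in\mathcal F(J)$ equals some $J_{\hat\theta}$, and full invariance gives $\Phi F=H_{\eta+\hat\theta}$. Take $T$ to be the product of the optimal diagonal tests.

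(b) We may replace $T$ by the indicator of the support of $\rho$. If $F$ is the smallest fully invariant subgroup containing $J_{\hat\theta}$, then $\Phi J_{\hat\theta}=\Phi F$ and $|F|\ge|J_{\hat\theta}|$. ∎

**Definition 2.** For $\delta>0$, let

$$\Gamma(J,\delta)=\min\Big\{\sum_{p,i}\ell_{p,i}\,d_{p,i}\log p\ :\ d_{p,i}\in\{0,\dots,n_{p,i}\},\ \sum_{(p,i):\,d_{p,i}<n_{p,i}}p^{-d_{p,i}}\le\delta\Big\}.$$

One may read $d_{p,i}$ as a reduction of the rank $n_{p,i}$. It costs $\ell_{p,i}d_{p,i}\log p$ bits, and leaves an error term $p^{-d_{p,i}}$ unless the rank is reduced to zero.

## IV. One-shot Classical and Classical-Quantum Group Coding

### A. Achievability

The first result turns admissibility into a code in two ways.

**Theorem 1.** Consider any classical or CQ channel.

(a) If $J$ is $(\epsilon,\Delta)$-admissible and $\epsilon'=\epsilon+N(J)2^{-\Delta}<1/2$, then there is a group code with $\mathbb C\cong J$ and error probability at most $\epsilon'$.

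(b) If $J$ is $(\epsilon,0)$-admissible, $\delta>0$ and $\epsilon+2\delta<1/2$, then

$$R^*(\epsilon+2\delta)\ge\log|J|-\Gamma(J,\delta).$$

**Remark 1.** Part (a) is a modest refinement of [1], whose Theorems 2 and 5 also use a single test. If $J$ is a $2$-group with summands of orders $2,4,\dots,2^r$, the $(r+1)!-1$ terms of (4) are replaced by $2^r-1$ terms. Part (b) changes the input group, and Theorem 4 will show that its choice is essentially the best possible.

**Proof:** Let $\Phi,b,T$ be as in Definition 1. Let $J'$ be a group whose exponent divides that of $J$. For $u\in J'$ put

$$F(u)=\{\gamma(u):\gamma\in\operatorname{Hom}(J',J)\},\qquad U=\sum_{u\ne0}\frac1{|F(u)|}.$$

For $u\ne0$ we have $F(u)\in\mathcal F(J)$.

Let $\Phi'$ be the group generated by the maps $\phi\circ\gamma$ with $\phi\in\Phi$ and $\gamma\in\operatorname{Hom}(J',J)$. Choose $\phi'\in\Phi'$ and $V\in\Phi J+b$ independently and uniformly, and encode $u$ as $X_u=\phi'(u)+V$. Then $X_u$ is uniform on $\Phi J+b$ and independent of $\phi'$. Evaluation at $u'-u$ is a homomorphism from $\Phi'$ onto $\Phi F(u'-u)$, so $X_{u'}-X_u$ is uniform on that subgroup.

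We decode with the square root measurement of the output states. Cheng [18, Sec. 2, Eq. (5) and Fact (vii)] shows that, for $A,B\ge0$ and $0\le Q\le I$,

$$\operatorname{tr}\big[A(A+B)^{-1/2}B(A+B)^{-1/2}\big]\le\operatorname{tr}(I-Q)A+\operatorname{tr}QB .$$

For $A=\rho_{X_u}$ and $B=\sum_{u'\ne u}\rho_{X_{u'}}$, the left side is the error probability of message $u$. Take $Q=\langle X_u|T|X_u\rangle$ and average. The expected error probability is at most

$$1-\operatorname{tr}T\rho+\sum_{w\ne0}\operatorname{tr}T\sigma_{\Phi F(w)}\le\epsilon+2^{-\Delta}U .$$

Some realization meets this bound. If the bound is below $1/2$, that $\phi'$ is injective, since a nontrivial kernel forces an error probability of at least $1/2$.

For (a), take $J'=J$. Since $u\in F(u)$, at most $|F|$ elements have $F(u)=F$, and so $U\le N(J)$. For (b), Appendix A constructs $J'$ with $\log|J'|\ge\log|J|-\Gamma(J,\delta)$ and $U\le2\delta$. ∎

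### B. Converse

The next statement is the subcode argument of [1, Thms. 3 and 6], with one test serving all subgroups. It shows that admissibility is necessary.

**Theorem 2.** If a group code with $\mathbb C\cong J\ne0$ has error probability at most $\epsilon$, then $J$ is $(\epsilon,0)$-admissible.

**Proof:** Identify $J$ with $\mathbb C$. Take $\Phi=\operatorname{End}(\mathbb C)$, $b=v$ and $T=\sum_x|x\rangle\langle x|\otimes\Lambda_x$, where $\{\Lambda_x\}$ is the decoder. Then $\operatorname{tr}T\rho\ge1-\epsilon$, and $\Phi F=F$ for $F\in\mathcal F(J)$. In $\sigma_F$, all $x$ in one coset of $F$ are paired with the same output state. Since $\sum_x\Lambda_x\le I$, each of the $|\mathbb C|/|F|$ cosets contributes at most $1/|\mathbb C|$ to $\operatorname{tr}T\sigma_F$. ∎

## V. Lower Bounds on the Gap

### A. Channels with Uniform Additive Noise

For a nonempty set $S\subseteq G$, let $W_S$ be the channel $Y=X+Z$ with $Z$ uniform on $S$. Maximum likelihood decoding of $\mathbb C+v$ succeeds with probability $|\mathbb C|^{-1}\sum_y\max_{x\in\mathbb C+v}W_S(y|x)$. This equals

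$$P_S(\mathbb C)=\frac{|S+\mathbb C|}{|S|\,|\mathbb C|}=\frac1{|S|}\sum_{z\in S}\frac1{|S\cap(z+\mathbb C)|}. \tag{5}$$

Thus $P_S(\mathbb C)$ does not increase when $\mathbb C$ is enlarged, and it is multiplicative over direct sums.

The indicator $T$ of $\{y-x\in S\}$ accepts $\rho$ with probability one, and

$$\operatorname{tr}T\sigma_H=\frac1{|S|}\sum_{z\in S}\frac{|S\cap(z+H)|}{|H|}. \tag{6}$$

In all our examples $G=J^n$. With $\Phi=\operatorname{Hom}(J,G)$ we then have $\Phi F=F^n$ for $F\in\mathcal F(J)$.

We will use *random tree sets*. Fix a chain of groups $G_0\supset G_1\supset\dots\supset G_\tau=0$ and declare $G_0$ retained. At level $t$, every retained coset of $G_{t-1}$ independently retains some of the cosets of $G_t$ that it contains. The number retained is a fixed positive integer. The law of the selection depends only on $t$ and is invariant under translation by $G_{t-1}/G_t$. The points retained at level $\tau$ form $S$.

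For $\mathbb C\le G_0$, let $B_t$ be the image of $\mathbb C\cap G_{t-1}$ in $G_{t-1}/G_t$. Let $\xi_t$ be the number of elements of $B_t$ in one selection at level $t$, and let $\mu_t=\mathbb E\xi_t$. Define $\zeta_t$ by $\Pr(\zeta_t=j-1)=j\Pr(\xi_t=j)/\mu_t$, and let $\nu_t=\mathbb E\zeta_t$.

**Lemma 2.** If $\mathbb E\,\zeta_t(\zeta_t-1)\le\nu_t^2$ for every $t$, then

$$\frac1{\mathbb E\,P_S(\mathbb C)}\ge1+\frac13\sum_{t=1}^{\tau}\nu_t\,\mu_{t+1}\cdots\mu_\tau .$$

The hypothesis holds at any level where $\xi_t$ is binomial, hypergeometric, or at most one.

The proof is given in Appendix B.

### B. Two Channels with the Same Bounds

We now state the first main result.

**Theorem 3.** Let $r,n\ge2$, $G=\mathbb Z_{3^r}^n$, $J=\mathbb Z_{3^r}$ and $\Delta=(n-1)\log3$. There are sets $S,S'\subseteq G$ with the following properties.

(a) $J$ passes with margin $\Delta$ on both $W_S$ and $W_{S'}$.

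(b) One bijection of $G\times G$ carries $\rho$ and $\sigma_H$ for $W_S$ to the corresponding states for $W_{S'}$, for every input coset and every $H$ aligned with the standard coordinates. Hence (3) and (4) agree on the two channels for every choice of their parameters.

(c) $W_{S'}$ has a zero-error group code with $3^r$ codewords.

(d) On $W_S$, every group code with $3^k$ codewords, $k\ge1$, succeeds with probability at most $60\cdot2^\Delta/k$.

In particular, on $W_S$ and for every $\epsilon<1$,

$$R_{\rm H}(J)\ge r\log3+\Delta,\qquad R^*(\epsilon)\le\frac{96\cdot2^\Delta}{1-\epsilon}.$$

**Remark 2.** Part (b) also covers the mixtures of the $\sigma_H$ used in [1, Thms. 2 and 5]. No function of these divergences can therefore approximate $R^*$ within a constant factor and a constant additive term, even for additive noise. Maximizing (3) over more ensembles cannot repair it, since it is already too large at $\eta=0$.

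**Remark 3.** The order $2^\Delta/k$ in (d) is optimal for $2^\Delta\le k\le r$. Suppose $J$ passes with margin $\Delta$ on some $W_S$, and let $D$ be a uniformly random cyclic subgroup of order $3^k$. An element of order $3^j$ lies in $D$ with probability at most $3^j/3^{nj}$. By (6), $\mathbb E|S\cap(Z+D)|\le1+k2^{-\Delta}$. Jensen's inequality in (5) then gives $\mathbb E P_S(D)\ge1/(1+k2^{-\Delta})$.

**Proof:** Put $M=3^{n-1}=2^\Delta$.

**Step 1: Construction.** Use the chain $G_t=3^tG$, $0\le t\le r$, whose quotients are $\mathbb F_3^n$. Let

$$v_t=(1,\dots,1,1)\ \text{ for odd }t,\qquad v_t=(1,\dots,1,-1)\ \text{ for even }t.$$

At a level $t<r$, select one point from each of the $M$ lines parallel to $v_t$, independently and uniformly. At level $r$, select a single uniform point. The resulting set $S$ has $M^{r-1}$ elements.

Write each coordinate as $\sum_{t=1}^ra_t3^{t-1}$ with digits $a_t\in\{-1,0,1\}$. Let $w:G\to G$ negate the digits of even index in the last coordinate, and put $S'=w(S)$.

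**Step 2: Parts (a)–(c) hold for every realization.** A coset of an aligned subgroup is specified by an initial string of digits in each coordinate, so $w$ permutes these cosets. In the variables $(x,z)$ with $z=y-x$,

$$\rho(x,z)=P_X(x)\frac{\mathbb 1_S(z)}{|S|},\qquad \sigma_H(x,z)=P_X(x)\frac{|S\cap(z+H)|}{|S||H|}.$$

The map $(x,z)\mapsto(x,w(z))$ therefore proves (b).

If $F\le J$ has order $3^j>1$, then $H=F^n=G_{r-j}$ has order $(3M)^j$, and $|S\cap(z+H)|=M^{j-1}$ for all $z\in S$. So (6) equals $3^{-j}/M$. Together with (b), this proves (a).

In the tree of $S'$, the points of any one selection lie on distinct lines parallel to $(1,\dots,1)$. Suppose two distinct points of $S'$ differed by a multiple of $(1,\dots,1)$. At the level where they separate, they would lie on the same such line, which is impossible. By (5), the code $\{(u,\dots,u)\}$ has zero error. This proves (c).

**Step 3: One cyclic subgroup.** Let $D$ be cyclic of order $3^s$, generated by $3^{r-s}g$, and let $u\ne0$ be the reduction of $g$ modulo 3. Then $B_t=\mathbb F_3u$ for $t>r-s$, and $B_t=0$ otherwise.

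For $r-s<t<r$ we have $\mu_t=1$. If $u$ is parallel to $v_t$, then $\xi_t=1$. Otherwise $\xi_t$ is binomial with parameters $(3,1/3)$, and $\nu_t=2/3$. Since $u$ is not parallel to both $v_1$ and $v_2$, the second case occurs on at least $(s-2)/2$ of these levels. On the remaining levels $\xi_t\le1$, and $\mu_r=1/M$. Lemma 2 gives

$$\frac1{\mathbb E P_S(D)}\ge1+\frac{s-2}{9M}\ge\frac s{9M}.$$

**Step 4: All short cyclic subgroups at once.** Let $t_0=\lceil r/2\rceil$ and $1\le s\le r/2$, so that $D\le G_{t_0}$. Condition on the first $t_0$ levels. By (5), $P_S(D)$ is an average of $M^{t_0}$ independent variables in $[0,1]$, one for each retained coset of $G_{t_0}$. By translation invariance, each has mean $\mathbb EP_S(D)$. Hoeffding's inequality gives

$$\Pr\Big(P_S(D)>\mathbb EP_S(D)+\frac Mr\Big)\le\exp\Big(-\frac{2M^{t_0+2}}{r^2}\Big)\le e^{-2nr/3}.$$

The last step uses $M^2\ge3n$ and $M^{t_0}\ge3^{r/2}\ge r^3/9$.

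There are at most $|G_{t_0}|\le3^{nr/2}<e^{2nr/3}$ such subgroups. We may therefore fix a realization with

$$P_S(D)\le\frac{10M}{s}\quad\text{for every cyclic }D\text{ of order }3^s,\ 1\le s\le r/2. \tag{7}$$

**Step 5: Arbitrary codes.** Let $\mathbb C$ have order $3^k$ and exponent $3^a$. The case $k=1$ is trivial, so let $k\ge2$.

Suppose $a\le k/2$. Since $\mathbb C\le G_{r-a}$, we have $|S+\mathbb C|\le M^{r-a}(3M)^a$. Hence $P_S(\mathbb C)\le M3^{a-k}\le M3^{-k/2}\le M/k$.

Suppose $a>k/2$. Then $a\ge2$, and $\mathbb C$ contains a cyclic subgroup of order $3^s$ with $s=\lfloor a/2\rfloor$. Here $k/6\le s\le r/2$, so (7) gives $P_S(\mathbb C)\le60M/k$.

This proves (d). The final display follows from Lemma 1(b) and $60\log3<96$. ∎

### C. The Rate Loss for Every Input Group

Let $\operatorname{Loss}(J,\epsilon)$ be the supremum of $\log|J|-R^*(\epsilon)$ over all groups $G$ and all CQ channels on $G$ for which $J$ is $(0,0)$-admissible.

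**Theorem 4.** For every $J\ne0$ and $0<\epsilon<1/10$,

$$\Gamma(J,20\epsilon)\le\operatorname{Loss}(J,\epsilon)\le\Gamma(J,\epsilon/2).$$

The lower bound is witnessed, for all these $\epsilon$, by one classical channel on $J\oplus J$ on which $J$ passes with margin $0$. This channel has additive noise and side information at the receiver.

**Corollary 1.** Let $m$ be the exponent of $J$, let $L=\sum_{p,i}\ell_{p,i}$, and let $0<\epsilon<1/10$. If $p^{n_{p,i}}\ge L/\epsilon$ for all $(p,i)$, then

$$\Big|\operatorname{Loss}(J,\epsilon)-\sum_{p,i}\ell_{p,i}\log\frac{L}{\ell_{p,i}\,\epsilon}\Big|\le5\log m .$$

**Remark 4.** The sum equals $L(\log(1/\epsilon)+\mathsf H)$, where $\mathsf H$ is the entropy of the distribution $(\ell_{p,i}/L)$. Thus the usual one-shot penalty $\log(1/\epsilon)$ is paid $L$ times, and a further term depends on the spacing of the cyclic orders in $J$. The corollary is proved in Appendix C.

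**Proof of Theorem 4:** The upper bound is Theorem 1(b). For the lower bound, let $G=J\oplus J$.

**Step 1: Construction.** For each prime $p$, let $V_i$ consist of the elements killed by $p$ in the summands of $G_p$ of order at least $p^{r_i}$. Then $V_1\supset\dots\supset V_{q+1}=0$, and

$$V_i=G[p]\cap p^{t-1}G\qquad\text{for }r_{i-1}<t\le r_i. \tag{8}$$

The quotient $V_i/V_{i+1}$ has $K_i^2$ elements, where $K_i=p^{k_i}$. Let $S_p\subseteq V_1$ be the random tree set whose selections in $V_i/V_{i+1}$ are uniformly random subsets of size $K_i$.

The channel draws the sets $S_p$ independently, puts $S=\prod_pS_p$, draws $Z$ uniformly from $S$, and outputs $(S,X+Z)$. Formulas (5) and (6) hold after averaging over $S$.

**Step 2: The constraints hold.** Let $F\in\mathcal F(J)$, and fix $p$ with $F_p\ne0$. Let $i$ be the first index with $h_i>0$ in (1). Then $F_p^2\cap V_1=V_i$ and $|F_p|\ge p^{n_i}$. For $z\in S_p$,

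$$|S_p\cap(z+F_p^2)|=|S_p\cap(z+V_i)|=p^{n_i}\le|F_p| .$$

Multiplying over primes shows that (6), with $H=F^2$, is at most $1/|F|$.

**Step 3: The error of an arbitrary code.** Let $\mathbb C\le G$. For a fixed $p$, put $c_i=\dim(\mathbb C\cap V_i)$ and $d_i=n_i-c_i$. Since $S_p\subseteq V_1$, we have $P_{S_p}(\mathbb C_p)=P_{S_p}(\mathbb C\cap V_1)$. In Lemma 2 the variables $\xi_i$ are hypergeometric, with

$$|B_i|=p^{c_i-c_{i+1}},\qquad \mu_i=\frac{|B_i|}{K_i},\qquad \nu_i=\frac{|B_i|-1}{K_i+1},\qquad \mu_i\cdots\mu_q=p^{-d_i}.$$

If $c_i>c_{i+1}$, then $\nu_i\ge\mu_i/3$. Therefore

$$\frac1{\mathbb EP_{S_p}(\mathbb C_p)}\ge1+\frac19\sum_{i:\,c_i>c_{i+1}}p^{-d_i}\ge1+\frac1{18}\sum_{i:\,c_i>0}p^{-d_i}.$$

For the second inequality, take $i$ with $c_i>0$ and let $j\ge i$ be the first index with $c_j>c_{j+1}$. Then $c_i=c_j$, so $d_i\ge d_j+(j-i)$. The indices attached to $j$ thus contribute at most $2p^{-d_j}$.

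Success probabilities multiply over primes. If the code has error probability at most $\epsilon<1/10$, it follows that

$$\sum_{(p,i):\,d_{p,i}<n_{p,i}}p^{-d_{p,i}}\le\frac{18\epsilon}{1-\epsilon}\le20\epsilon<2 .$$

In particular, no $d_{p,i}$ is negative, and $(d_{p,i})$ is feasible for $\Gamma(J,20\epsilon)$.

**Step 4: The rate.** Multiplication by $p$ maps $p^{t-1}\mathbb C_p$ onto $p^t\mathbb C_p$. By (8), its kernel lies in $\mathbb C\cap V_i$ when $r_{i-1}<t\le r_i$. Hence $|\mathbb C_p|\le\prod_ip^{\ell_ic_i}$, and

$$\log|\mathbb C|\le\log|J|-\sum_{p,i}\ell_{p,i}d_{p,i}\log p\le\log|J|-\Gamma(J,20\epsilon).\qquad∎$$

### D. The Number of Terms in the Union Bound

**Theorem 5.** Let $m$ be a product of $\kappa\ge2$ distinct primes, each at least $3\kappa$. Let $J=\mathbb Z_m$, let $\Delta\ge0$ be an integer, and put $n=\Delta+2$. There is an explicit set $S\subseteq\mathbb Z_m^n$ such that $J$ passes with margin $\Delta$ on $W_S$, while every group code with at least $m$ codewords succeeds with probability at most $11\cdot2^{\Delta-\kappa}$.

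**Remark 5.** Here (4) has $N(J)=2^\kappa-1$ terms, each at most $2^{-\Delta}$. For $\kappa\geq5$ and $\Delta=\kappa-5$, their sum is below $32$, yet every such code has error probability above $1/2$. So the factor $N(J)$ in Theorem 1(a), and the sum in (4), are optimal for these groups up to an absolute constant.

**Proof:** Identify $\mathbb Z_m^n$ with $\bigoplus_{p\mid m}\mathbb F_p^n$.

**Step 1: One prime.** Let $f(x,y)=x^2-ay^2$, where $a$ is a non-square in $\mathbb F_p$. The conic $f=1$ has $p+1$ points. Let $Q_p$ consist of $p$ of them, and put $S_p=Q_p\times\mathbb F_p^{n-2}$. We claim that every subspace $\mathbb C_p$ of dimension $k$ satisfies

$$P_{S_p}(\mathbb C_p)\le\tfrac12\big(1+\tfrac3p\big)\,p^{(1-k)/2}. \tag{9}$$

For $k\ne1$, this follows from $P_{S_p}(\mathbb C_p)\le\min\{1,p^{1-k}\}$ and $\sqrt p\ge2$.

For $k=1$, let $u\in\mathbb F_p^2$ be the first two coordinates of a generator. If $u=0$, then $P_{S_p}(\mathbb C_p)=1/p$. Otherwise $f(u)\ne0$, and $P_{S_p}(\mathbb C_p)$ is at most $1/p$ times the number of lines parallel to $u$ that meet the conic.

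Let $\beta$ be the bilinear form of $f$. For $z$ on the conic, $f(z+tu)=1+2t\beta(z,u)+t^2f(u)$. The line through $z$ therefore meets the conic again unless $\beta(z,u)=0$, and at most two points of the conic satisfy this equation. The number of lines is at most $2+(p-1)/2$, which proves (9).

**Step 2: Creating the margin.** Let $K=2^{\Delta+1}$, so that $K\le|S_p|=p^{n-1}$. List the points of $S_p$ and label them cyclically by $\lambda_p:S_p\to\mathbb Z_K$. Each label is used between $|S_p|/(2K)$ and $2|S_p|/K$ times. Define

$$S=\Big\{z\in\prod_pS_p:\ \sum_p\lambda_p(z_p)=0\Big\}.$$

Once all components but one are fixed, the label of the remaining component is prescribed. Hence $|S|\ge\prod_p|S_p|/(2K)$.

Likewise, let $F\le J$ have order $d>1$, so that $H=F^n=\bigoplus_{p\mid d}\mathbb F_p^n$. Then $|S\cap(z+H)|\le(2/K)d^{n-1}$. Thus (6) is at most $2^{-\Delta}/d$, and $J$ passes with margin $\Delta$.

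**Step 3: All codes.** By (5) and (9), every $\mathbb C$ with $|\mathbb C|\ge m$ satisfies

$$P_S(\mathbb C)\le2K\prod_pP_{S_p}(\mathbb C_p)\le2^{\Delta+2-\kappa}\Big(1+\frac1\kappa\Big)^{\kappa}\sqrt{\frac m{|\mathbb C|}}\le11\cdot2^{\Delta-\kappa}.\qquad∎$$

## VI. The Margin in the Asymptotic Regime

Let $\Delta^*(R,\epsilon)$ be the infimum of the margins $\Delta$ with the following property: whenever $|J|\le2^R$ and $J$ is $(0,\Delta)$-admissible for a CQ channel on any group, that channel has $R^*(\epsilon)\ge\log|J|$. For unstructured codes, a margin of $\log(1/\epsilon)$ suffices at every rate [18].

**Theorem 6.** For fixed $0<\epsilon<1/2$ and $R\to\infty$,

$$\Delta^*(R,\epsilon)=(1+o(1))\frac{R}{\log R}.$$

**Proof:** For the lower bound, use Theorem 5 with $\Delta=\kappa-5$ and the $\kappa$ smallest primes that are at least $3\kappa$. Every code of rate at least $\log m$ then has error probability above $1/2$. These primes are among the first $4\kappa$ primes, so each is $O(\kappa\log\kappa)$ by Chebyshev's bound. Thus $\log m\le(1+o(1))\kappa\log\kappa$, and we can take $\kappa=(1-o(1))R/\log R$.

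For the upper bound, Theorem 1(a) shows that a margin of $\log N(J)+\log(1/\epsilon)$ suffices. We bound $\log N(J)\le\sum_{p,i}\log(\ell_{p,i}+1)$ by splitting the primes at $y=R/\log^5R$.

The primes $p>y$ contribute at most $\sum_{p>y}\sum_i\ell_{p,i}\le R/\log y=(1+o(1))R/\log R$.

If $|J_p|=p^{e_p}$, then $J_p$ has at most $\sqrt{2e_p}$ distinct cyclic orders, and $\sum_pe_p\le R$. By the Cauchy–Schwarz inequality, the primes $p\le y$ contribute at most

$$\log(R+1)\sum_{p\le y}\sqrt{2e_p}\le\sqrt{2yR}\,\log(R+1)=o(R/\log R).\qquad∎$$

## VII. Examples

**Example 1.** The mechanism of Theorem 3 is already visible on $G=\mathbb Z_9^2$. Let

$$T^\pm=\{(0,0),(1,0),(0,\pm1)\},\qquad S=T^++3T^-,\qquad S'=T^++3T^+.$$

As in Step 2 of that proof, $J=\mathbb Z_9$ passes with margin $0$ on both channels, and (3) and (4) agree on them. The map $x-y$ is injective on $S'$, so the diagonal code has zero error there.

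A cyclic code of order 9 is the kernel of a surjective map $ax+by$. Modulo 3, this map takes the values $\{0,a,b\}$ on $T^+$ and $\{0,a,-b\}$ on $T^-$. One of these sets has only two elements, so the map takes at most six values on $S$. The only other subgroup of order 9 is $3G$, and $P_S(3G)=1/3$. Every group code with nine codewords therefore has error probability at least $1/3$ on $W_S$.

**Example 2.** For $J=\mathbb Z_2^k$ and $\delta\le1$, we have $\Gamma(J,\delta)=\min\{k,\lceil\log(1/\delta)\rceil\}$. Binary linear codes thus pay only the usual one-shot penalty.

**Example 3.** Let $0<\epsilon<1/10$ and $k\ge\log(r/\epsilon)$. By Corollary 1, the following hold to within $5r$ bits:

$$\operatorname{Loss}\big(\mathbb Z_{2^r}^k,\epsilon\big)\approx r\log\frac1\epsilon,\qquad \operatorname{Loss}\big((\mathbb Z_2\oplus\mathbb Z_4\oplus\dots\oplus\mathbb Z_{2^r})^k,\epsilon\big)\approx r\log\frac r\epsilon .$$

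The two groups have the same exponent, but at fixed $\epsilon$ their losses have different orders of growth.

## Appendix

### A. The Input Group for Theorem 1(b)

Let $(d_{p,i})$ attain $\Gamma(J,\delta)$, and fix $p$. Put $x_i=\max_{j\ge i}(n_j-d_j)$ and $x_{q+1}=0$, and define

$$J'_p=\bigoplus_i\mathbb Z_{p^{r_i}}^{\,x_i-x_{i+1}}.$$

Then $\log_p|J'_p|=\sum_i\ell_ix_i\ge\sum_i\ell_i(n_i-d_i)$. So $J'=\bigoplus_pJ'_p$ has the required size.

Let $i_1<\dots<i_a$ be the indices with $x_i>x_{i+1}$, and set $i_0=0$. At these indices $x_i=n_i-d_i>0$. Hence $p^{-d_i}$ occurs in the constraint of Definition 2, and $d_i\ge1$ because $\delta<1$.

For $u\in J'_p$, let $p^{g_i}$ be the order of the group $\{\gamma(u):\gamma\in\operatorname{Hom}(J'_p,\mathbb Z_{p^{r_i}})\}$, and set $g_0=0$. The $g_i$ are nondecreasing, since each of these cyclic groups embeds in the next. Put $j_t=g_{i_t}-g_{i_{t-1}}\ge0$. Since the $n_i$ decrease,

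$$\log_p|F(u)|=\sum_ik_ig_i=\sum_in_i(g_i-g_{i-1})\ge\sum_tn_{i_t}j_t .$$

Coordinate projections are homomorphisms, so a coordinate of $u$ in a summand $\mathbb Z_{p^{r_i}}$ has order at most $p^{g_i}$. The number of $u$ with a given vector $(j_t)$ is therefore at most

$$\prod_tp^{\,g_{i_t}(x_{i_t}-x_{i_t+1})}=p^{\sum_tx_{i_t}j_t}.$$

Combining the two bounds gives

$$\sum_{u\in J'_p}\frac1{|F(u)|}\le\prod_t\sum_{j\ge0}p^{-jd_{i_t}}=\prod_t\big(1-p^{-d_{i_t}}\big)^{-1}.$$

The sum over $J'$ is the product of these sums over the primes. Hence $1+U\le1/(1-\delta)$, and $U\le2\delta$. ∎

### B. Proof of Lemma 2

Consider a coset of $\mathbb C\cap G_t$. Let $s_t$ be the probability that it meets $S$, given that the coset of $G_t$ containing it is retained. By translation invariance, $s_t$ does not depend on the coset. Also $s_\tau=1$.

A coset of $\mathbb C\cap G_{t-1}$ splits into $|B_t|$ cosets of $\mathbb C\cap G_t$. These lie in distinct cosets of $G_t$, which form a translate of $B_t$. Independence gives

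$$s_{t-1}=\mathbb E\big[1-(1-s_t)^{\xi_t}\big].$$

Moreover, $\mathbb E|S+\mathbb C|=|G_0|s_0$ and $\mu_1\cdots\mu_\tau=|\mathbb C||S|/|G_0|$. By (5),

$$\mathbb EP_S(\mathbb C)=\frac{s_0}{\mu_1\cdots\mu_\tau}. \tag{10}$$

For integers $j\ge1$ and $0\le s\le1$, we have

$$1-(1-s)^j\le\frac{js}{A_j},\qquad A_j=1+\frac{(j-1)s}2. \tag{11}$$

This is an equality for $j=1$. If it holds for $j$, then

$$1-(1-s)^{j+1}\le s+(1-s)\frac{js}{A_j}=\frac{(j+1)s(1-s/2)}{A_j}\le\frac{(j+1)s}{A_{j+1}},$$

because $(1-s/2)(A_j+s/2)\le A_j$ when $A_j\ge1$.

Fix $t$, write $a=s_t/2$, and drop the subscript from $\mu,\nu,\zeta$. By (11),

$$s_{t-1}\le\mu s_t\,\mathbb E\frac1{1+a\zeta}.$$

The Cauchy–Schwarz inequality and the hypothesis $\mathbb E\zeta^2\le\nu+\nu^2$ give

$$\nu^2\le\mathbb E\Big[\frac\zeta{1+a\zeta}\Big]\,\mathbb E\big[\zeta(1+a\zeta)\big]\le\mathbb E\Big[\frac\zeta{1+a\zeta}\Big]\,\nu(1+a+a\nu).$$

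Therefore

$$\mathbb E\frac1{1+a\zeta}=1-a\,\mathbb E\frac\zeta{1+a\zeta}\le\frac{1+a}{1+a+a\nu},$$

which is also true when $\nu=0$. We obtain

$$\frac{\mu_t}{s_{t-1}}\ge\frac1{s_t}+\frac{\nu_t}{2+s_t}\ge\frac1{s_t}+\frac{\nu_t}3 .$$

Multiply by $\mu_{t+1}\cdots\mu_\tau$, sum over $t$, and use (10). This gives the stated bound.

Finally, if $\xi$ is binomial or hypergeometric, then so is $\zeta$. Its variance is then at most its mean, which is the hypothesis. If $\xi\le1$, then $\zeta=0$. ∎

### C. Proof of Corollary 1

Let $E=\sum_{p,i}\ell_{p,i}\log\frac{L}{\ell_{p,i}\epsilon}$, and note that $L\le\log m$. The choice

$$d_{p,i}=\min\Big\{n_{p,i},\ \Big\lceil\log_p\frac{2L}{\ell_{p,i}\epsilon}\Big\rceil\Big\}$$

is feasible for $\Gamma(J,\epsilon/2)$. Hence $\Gamma(J,\epsilon/2)\le E+L+\log m\le E+2\log m$.

Conversely, let $(d_{p,i})$ be feasible for $\Gamma(J,20\epsilon)$. There are at most $L$ pairs $(p,i)$, and each pair with $d_{p,i}=n_{p,i}$ has $p^{-d_{p,i}}\le\epsilon/L$. So the sum of $p^{-d_{p,i}}$ over all pairs is at most $21\epsilon$. The log-sum inequality gives

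$$\sum_{p,i}\ell_{p,i}\log\frac{\ell_{p,i}}{p^{-d_{p,i}}}\ge L\log\frac L{21\epsilon}.$$

Thus $\Gamma(J,20\epsilon)\ge E-L\log21\ge E-5\log m$, and Theorem 4 completes the proof. ∎
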